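# The Cohn Criterion Is Asymptotically Optimal: Exact Risk and Limiting Design of ABC3 under Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Subjects are the main cost of an experiment, so it matters whom we enroll and how we treat them. The ABC3 policy of Cha and Lee (2025) makes each choice by the Cohn criterion, which minimizes the integrated posterior variance one step ahead. We prove that this myopic rule loses nothing to first order. With noisy outcomes, for every Matérn kernel and in every dimension, the ratio of its Bayes risk to that of the best design of the same size tends to one. This holds uniformly in the pool size, up to full enrollment. We also find the exact risk and the limiting design, determine when the two groups become balanced, and compute the limiting type 1 error rate. The theorem includes the classical sequential IMSE design for Gaussian process regression. The main tool is a new sharp trace inequality for periodic measures.

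## 1 Introduction

An experiment measures how a treatment changes an outcome, and how that change varies between subjects. Every subject adds to its cost. A practitioner who holds the covariates of a large pool can lower the cost through two decisions: whom to enroll, and in which group.

Cha and Lee (2025) make both decisions by active learning. Their policy, ABC3, places Gaussian process priors on the two outcome functions. At each step it takes the subject and treatment that most reduce the integrated posterior variance. This is the Cohn criterion (Cohn et al. 1996; Seo et al. 2000). In computer experiments it is called sequential integrated mean squared error (IMSE) design (Sacks et al. 1989; Binois et al. 2019).

The policy is optimal for one step by construction. A practitioner also needs to know (1) how the finished experiment compares with the best one of the same size, and (2) what its groups look like. Classical design theory treats such questions for finitely many parameters. A Gaussian process resolves ever finer scales as data arrive, and a myopic rule might leave new clusters and gaps at each of them. The two groups also compete for subjects.

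We answer both questions for Matérn priors. We make three contributions:

- We prove that the Cohn criterion attains the optimal Bayes risk with the exact constant, without knowing the final budget.
- We prove a sharp inequality for periodic designs, which shows that the greedy rule removes local irregularities faster than its risk decays.
- We derive the limiting covariate distribution of each group, an exact condition for balance, and the limiting type 1 error rate.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results and Section 5 evaluates them in examples. Sections 6 and 7 discuss limitations and conclude. All proofs are in Appendix A.

## 2 Related Works

In finite-dimensional linear models, adding one point at a time leads to an optimal design under suitable conditions (Wynn 1970; Fedorov 1972; Wu and Wynn 1978). Wynn (1982) characterized optimal designs that are bounded by a population measure. Our theorem is a nonparametric counterpart of these results.

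For greedy variance minimization, Bian et al. (2017) and Chamon and Ribeiro (2017) bound the variance removed. Mussmann (2026) bounds the risk that remains. Under a cardinality constraint, he shows that it is at most $h_{\max}+1.582$ times the optimum, where $h_{\max}$ is the largest initial leverage score. He also shows that linear growth in $h_{\max}$ is unavoidable in general. For Gaussian processes, Bect et al. (2019) prove consistency of a class of one-step rules. Zhu and Li (2026) compare an approximate IMSE rule with the exact one step by step. To our knowledge, neither asymptotic optimality nor a limiting design was known for Matérn kernels.

Other works study designs that are prescribed in advance or built from an estimated density. Opper and Vivarelli (1999) and Le Gratiet and Garnier (2012) analyze learning curves. Silverman (1984) introduced the local view of a spline smoother on which we rely. Müller (1984) and Cheng et al. (1998) derive optimal design densities for local smoothers, and our limiting density is of the same kind. The new point is that the greedy rule finds it.

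Our trace inequality uses a virial, or Pohozaev, identity. Harrell and Stubbe (2011) use commutator identities to obtain a different monotonicity property for periodic Schrödinger operators.

## 3 Problem Formulation

Let $\mathcal X=[0,1]^d$, and let $\mathbb P$ have a continuous positive density $p$ on $\mathcal X$. The pool has covariates $x_1,\dots,x_N\in\mathcal X$ with empirical distribution $\mathbb P_N$. The outcome functions $Y^0,Y^1$ have independent $\mathcal{GP}(0,k)$ priors. The conditional average treatment effect is $CATE=Y^1-Y^0$.

Each subject can be enrolled once. Putting subject $i$ in group $a\in\{0,1\}$ reveals $Y^a(x_i)$ plus independent $\mathcal N(0,\sigma_a^2(x_i))$ noise. The functions $\sigma_a$ are known, continuous and positive.

In frequency integrals, $d\omega$ is Lebesgue measure divided by $(2\pi)^d$. Cubes are axis-parallel and may contain any part of their boundary.

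**Assumption 3.1** (Kernel). We have $k(x,y)=\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega$ with $S$ even, continuous and positive. For some $s>d/2$ and an invertible matrix $\Lambda$,
$$S(\omega)\psi(\omega)\to1\quad\text{as }|\omega|\to\infty,\qquad \psi(\omega)=|\Lambda\omega|^{2s}.$$

Every Matérn kernel qualifies, with arbitrary length scales and smoothness $\nu=s-d/2$. We set
$$\beta=1-\frac d{2s}=\frac{2\nu}{2\nu+d},\qquad c_*=\int\frac{d\omega}{1+\psi},\qquad F(m)=\int\frac{d\omega}{m+\psi}=c_*m^{-\beta}.$$

**Assumption 3.2** (Pool). For each $\delta>0$, as $N\to\infty$, $\mathbb P_N(Q)/\mathbb P(Q)\to1$ uniformly over cubes $Q\subset\mathcal X$ of side at least $\delta N^{-1/(2s)}$.

An i.i.d. pool satisfies this almost surely. To see it, apply Chernoff's bound on a grid of mesh about $N^{-1/(2s)}/\log N$, whose cells have expected counts of order $N^\beta/\log^dN$.

Let $\mathrm{cov}^a_t$ and $V^a_t$ be the posterior covariance and variance of $Y^a$ after $t$ enrollments in total. The loss is $\epsilon_{PEHE}=\int(\widehat{CATE}-CATE)^2d\mathbb P_N$. The posterior mean has Bayes risk
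$$J_t=\int (V_t^0+V_t^1)\,d\mathbb P_N. \tag{1}$$

Let $J_n^*$ be the infimum of (1) over all designs with $n$ subjects. Posterior variances depend only on the realized design. Hence no randomized or outcome-adaptive policy has Bayes risk below $J_n^*$ (cf. Vazquez and Bect 2011).

Enrolling $x$ in group $a$ lowers $J_t$ by the *gain*
$$\Gamma_t^a(x)=\frac{\int \mathrm{cov}_t^a(x,y)^2\,d\mathbb P_N(y)}{\sigma_a^2(x)+V_t^a(x)}. \tag{2}$$

**Definition 3.3** (Cohn policy). Fix a sequence $\zeta_t\in[0,1/2]$ tending to zero. Starting from no data, a Cohn policy picks at time $t$ an available subject and a group whose gain is at least $1-\zeta_t$ times the largest available gain.

ABC3 is the case $\zeta_t=0$, with any tie-breaking. We also allow $N=\infty$. This means that $\mathbb P_N=\mathbb P$ and every point of $\mathcal X$ is always available.

## 4 Main Results

### 4.1 Exact Optimality of the Cohn Criterion

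For an enrollment fraction $\rho\in[0,1]$, call a pair of functions $q_0,q_1\ge0$ *feasible* if $\int(q_0+q_1)=1$ and $\rho(q_0+q_1)\le p$. Define
$$\mathcal J(q_0,q_1)=c_*\sum_a\int_{\mathcal X}p\,\big(\sigma_a^2/q_a\big)^\beta dx. \tag{3}$$
Put $w_a=\sigma_a^{2\beta/(1+\beta)}$ and $w=w_0+w_1$. The feasible minimizer of (3) is
$$q_a^*=\frac{w_a}{w}\,\min\Big\{\frac p\rho,\ \theta\,w\,p^{1/(1+\beta)}\Big\}. \tag{4}$$
Here $p/0=\infty$, and the constant $\theta$ makes the total mass one. This determines $q^*$ uniquely, because (4) is monotone in $\theta$.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, every Cohn policy has the following properties.*

*(a) It is asymptotically optimal, uniformly in the pool size:*
$$\lim_{n\to\infty}\ \sup_{n\le N\le\infty}\ \frac{J_n}{J_n^*}=1.$$

*(b) If $n\to\infty$ and $n/N\to\rho$, then $n^\beta J_n$ and $n^\beta J_n^*$ both tend to $\mathcal J(q_0^*,q_1^*)$. Moreover,*
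$$\frac1n\sum_{i\text{ in group }a}\delta_{x_i}\ \to\ q_a^*(x)\,dx\qquad\text{weakly}.$$

*The same statements hold with a single group, taking $w=w_0$.*

The proof is in Appendix A.3. One group with $N=\infty$ is the classical sequential IMSE design. Its limiting density is proportional to $(p\sigma^{2\beta})^{1/(1+\beta)}$, and
$$J_n\sim c_*\Big(\int (p\sigma^{2\beta})^{1/(1+\beta)}\Big)^{1+\beta}n^{-\beta}.$$

The proof has two main ingredients. The first controls the design down to the bandwidth $h_t=t^{-1/(2s)}$.

**Proposition 4.2.** *There are positive constants $c,C,K,N_0$ such that a Cohn policy satisfies the following for $N\ge N_0$, $1\le t\le N$ and each $a$. First, $\sup_{\mathcal X}V_t^a\le Ct^{-\beta}$. Second, every cube $Q\subset\mathcal X$ of side at least $Kh_t$ holds between $ct|Q|$ and $Ct|Q|$ subjects of group $a$.*

The proof is in Appendix A.1. The proposition gives the right order. It still allows patterns at scale $h_t$ that cost a constant factor. To exclude them, we magnify a small region and extend its design periodically.

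Let $\mu\ge0$ be a nonzero, locally finite, $L\mathbb Z^d$-periodic measure. Let $R_\mu$ be the reproducing kernel of $H^s(\mathbb R^d)$ with the quadratic form
$$E^\circ_\mu(u)=\|u\|_\psi^2+\int u^2d\mu,\qquad \|u\|_\psi^2=\int\psi|\hat u|^2d\omega.$$
The magnified variance is $V_\mu(x)=R_\mu(x,x)$, and the magnified gain is $G_\mu(x)=\int R_\mu(x,y)^2dy$. Write $\langle\cdot\rangle$ for the average over a period.

**Theorem 4.3.** *Let $\mu$ have mass $m$ per unit volume, and define its defect as $\Delta=\langle V_\mu\rangle-F(m)$. Then $\Delta\ge0$ and*
$$m\langle G_\mu\rangle\ \ge\ \beta\langle V_\mu\rangle+\frac{\Delta^2}{\beta F(m)}. \tag{5}$$

The proof is in Appendix A.2. Equality holds for $\mu=m\,dx$. The bound $\Delta\ge0$ is of the type found by Opper and Vivarelli (1999), and the new part is (5).

The optimal risk decays like $m^{-\beta}$. By (5), the risk of any design with a defect decays at a strictly larger relative rate when we sample at an average location. The greedy rule does at least as well as an average available location.

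### 4.2 Statistical Consequences

#### Balancing Treatment-Control Groups

Let $\mathbb P_n^a$ be the empirical covariate distribution of group $a$. Cha and Lee measure imbalance by the maximum mean discrepancy (Gretton et al. 2012),
$$\mathrm{MMD}(P,P')^2=\iint k\ d(P-P')\,d(P-P').$$
Their upper bound contains the top eigenvalue of the pool's kernel matrix divided by a group size. That eigenvalue is of order $N$, so the bound does not tend to zero. We can now compute the limit itself.

**Theorem 4.4.** *In the setting of Theorem 4.1(b), let $\mathbb P^a_\infty$ have density $q_a^*/\int q_a^*$. Then*
$$\mathrm{MMD}(\mathbb P_n^1,\mathbb P_n^0)\to \mathrm{MMD}(\mathbb P_\infty^1,\mathbb P_\infty^0).$$
*The limit is zero if and only if $\sigma_1/\sigma_0$ is constant on $\mathcal X$.*

The proof is in Appendix A.4. Thus ABC3 does balance the groups under the constant noise levels that Cha and Lee use. In general, the limiting design has propensity score
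$$\frac{q_1^*}{q_0^*+q_1^*}=\frac{\sigma_1^{2\beta/(1+\beta)}}{\sigma_0^{2\beta/(1+\beta)}+\sigma_1^{2\beta/(1+\beta)}}.$$
It is bounded away from zero and one, and it does not depend on $p$ or $\rho$. It moves from equal allocation to Neyman allocation as $\beta$ goes from zero to one.

#### Type 1 Error Rate

We now fix the truth and use the prior only to define the procedure.

**Definition 4.5.** The null hypothesis is $Y^0=Y^1=f$ for a fixed $f\in H^s(\mathbb R^d)$. For a threshold $z>0$, a type 1 error occurs at $x$ if $|Z_n(x)|>z$, where
$$Z_n(x)=\widehat{CATE}_n(x)\big/\sqrt{V_n^0(x)+V_n^1(x)}.$$

**Theorem 4.6.** *In the setting of Theorem 4.1(b), suppose the policy does not use outcomes. Under the null hypothesis,*
$$\int \Pr\big(|Z_n(x)|>z\big)\,d\mathbb P_N(x)\to2\Phi\big(-z/\sqrt\beta\big),$$
*where $\Phi$ is the standard normal distribution function.*

The proof is in Appendix A.5. The threshold $1.96$ is therefore conservative, while $1.96\sqrt\beta$ gives a limiting average error rate of 5%. Conservative posterior inference for smooth truths is known in other sampling models (Knapik et al. 2011; Yang et al. 2017). Here we obtain its exact size for the greedy design.

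## 5 Examples

We evaluate the limits in closed form. The baseline is the Naive policy, which samples subjects uniformly and assigns groups by a fair coin.

**Proposition 5.1.** *For the Naive policy, $n^\beta J_n\to\mathcal J(p/2,p/2)$ in probability.*

The proof is in Appendix A.6. Suppose the noise levels are equal and constant. By (4), Naive is then first-order optimal exactly when $p$ is uniform or $\rho=1$. In this case the whole first-order advantage of ABC3 comes from choosing subjects.

**Unequal noise.** Let $d=1$, $k(x,y)=e^{-|x-y|}$, $p=1$ and $\sigma_0:\sigma_1=1:0.1$. Then $\beta=1/2$. In the limit ABC3 treats 17.7% of its subjects, whereas Neyman allocation would treat 9.1%. Naive needs about 1.35 times as many subjects for the same risk. The nominal 5% test has limiting error rate 0.56%.

**Unequal density.** Let $d=5$, $\nu=5/2$ and $\rho=0$, with equal constant noise. Naive needs $(\int p^{1/2})^2/(\int p^{2/3})^3$ times as many subjects. For $p(x)\propto e^{-b\sum_jx_j}$, this factor approaches $(32/27)^5\approx2.34$ as $b\to\infty$.

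## 6 Discussion & Limitation

The results are asymptotic in fixed dimension, and we give no rate for $J_n/J_n^*\to1$. The kernel and noise functions are fixed and known. The RBF kernel, which is the default in the experiments of Cha and Lee, does not satisfy Assumption 3.1. Noise-free observations are also excluded.

The limiting propensity score describes local frequencies of treatment. ABC3 remains deterministic given the pool, so the score does not justify randomization tests. Theorem 4.6 concerns a prescribed sample size and does not cover optional stopping.

## 7 Conclusion

Under a Matérn prior with noisy outcomes, planning the whole experiment has no first-order advantage over looking one step ahead. A single run of ABC3 is asymptotically optimal at all large budgets. Its groups converge to the explicit densities (4), and its limiting imbalance and type 1 error rate can be computed exactly.

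## Appendix A: Proofs

The positive constants $c,C,K$ depend only on $d,k,p,\sigma_0,\sigma_1$ and may change between lines. We often use $h_t^{2\nu}=t^{-\beta}$ and $th_t^d=t^\beta$. For a single group, omit the terms of the other group throughout.

### A.1 Proof of Proposition 4.2

The reproducing kernel Hilbert space of $k$ is $H^s(\mathbb R^d)$, with $\|u\|_k^2=\int|\hat u|^2/S\,d\omega\ge c\|u\|_\psi^2$. We encode group $a$ at time $t$ by its *precision measure* $\mu=\mu_t^a=\sum_i\sigma_a^{-2}(x_i)\delta_{x_i}$, summed over its members. The posterior covariance is the reproducing kernel of $E_\mu(u)=\|u\|_k^2+\int u^2d\mu$. Hence
$$V(x)=E_\mu(\mathrm{cov}(x,\cdot))=\sup_u\{2u(x)-E_\mu(u)\},\qquad u(x)^2\le V(x)E_\mu(u). \tag{6}$$

Fix $0<\gamma<\min(1,\nu)$. Let $|u|_{s,Q}$ be the Sobolev–Slobodeckij seminorm, so that $\sum_Q|u|_{s,Q}^2\le C\|u\|_\psi^2$ over disjoint cubes. Rescaling the Sobolev embedding $H^s\subset C^\gamma$ to a cube $Q$ of side $\ell$ gives
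$$|u(x)-u(y)|\le C\big(|x-y|/\ell\big)^\gamma\big(\sup\nolimits_Q|u|+\ell^\nu|u|_{s,Q}\big),\qquad x,y\in Q. \tag{7}$$

Split $Q$ into $M^d$ equal subcubes, with $M$ a large constant. By (7), we have $2|u|\ge\sup_Q|u|-\ell^\nu|u|_{s,Q}$ on a subcube whose closure contains a maximizer of $|u|$. So if every subcube has $\mu$-mass at least $m$, then
$$\sup\nolimits_Qu^2\le 8m^{-1}\int_Qu^2d\mu+2\ell^{2\nu}|u|_{s,Q}^2. \tag{8}$$

**Lemma A.1.** *Suppose $\sup_{\mathcal X}V\le v=k(0,0)r^{2\nu}$ with $0<r\le1$. Then:*

1. *$\mu(Q)\ge1/(2v)$ for every cube $Q\subset\mathcal X$ of side at least $Kr$.*
2. *$|u(x)-u(y)|\le C(|x-y|/r)^\gamma\sqrt{vE_\mu(u)}$ for $x,y\in\mathcal X$.*
3. *$\int u^2dP'\le Cr^dv\,E_\mu(u)$ for every measure $P'$ on $\mathcal X$ that gives mass $O(r^d)$ to all cubes of side $r$.*

*Proof.* Apply (6) to a bump of height one inside a cube of side $\ell$. This gives $1\le v(C\ell^{-2\nu}+\mu(Q))$, which proves part 1.

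Part 2 follows from (6) if $|x-y|>r$. Otherwise it follows from (6) and (7) on a cube of side $r$ in $\mathcal X$.

Part 3 follows from (6) if $2MKr\ge1$. Otherwise, partition $\mathcal X$ into cubes of side between $MKr$ and $2MKr$, and sum (8) using part 1. ∎

*Proof of the proposition.* Write $v_t=\max_a\sup_{\mathcal X}V_t^a=k(0,0)r_t^{2\nu}$. The sequence $r_t$ is nonincreasing. Packing $\mathcal X$ with cubes of side $Kr_t$, Lemma A.1(1) gives
$$r_t\ge c(t+1)^{-1/(2s)}.$$
This bound is trivial if $Kr_t>1$. Therefore, for large $N$, Assumption 3.2 applies to cubes whose side is a fixed multiple of $r_t$.

*The selected point has large variance.* Let $(x^*,a^*)$ attain $v_t$. Let $Q^*\subset\mathcal X$ be a cube of side $\delta_1r_t$ containing $x^*$. For a small constant $\delta_1$, Lemma A.1(2), applied in each argument, gives $\mathrm{cov}_t^{a^*}\ge v_t/2$ on $Q^*\times Q^*$. An available subject in $Q^*$ thus offers a gain of at least $cr_t^dv_t^2$.

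On the other hand, Lemma A.1(3) gives, for all $x$ and $a$,
$$\Gamma_t^a(x)\le Cr_t^dv_tV_t^a(x). \tag{9}$$
So whenever $Q^*$ has an available subject, the selected pair $(x,a)$ satisfies
$$V_t^a(x)\ge c_1v_t. \tag{10}$$

*Such selections cannot cluster.* Suppose (10) held at all times before $t$. Let $Q\subset\mathcal X$ have side $\delta_2r_t$. Let $x$ be the last subject of $Q$ put in group $a$, at a time $t'<t$, and set $u=\mathrm{cov}_{t'}^a(x,\cdot)$.

For a small constant $\delta_2$, Lemma A.1(2) and $r_{t'}\ge r_t$ give $u\ge c_1v_{t'}/2$ on $Q$. Since $\int u^2d\mu_{t'}^a\le v_{t'}$, we get $\mu_{t'}^a(Q)\le C/v_{t'}\le C/v_t$. Hence $Q$ holds at most $C/v_t$ enrolled subjects at time $t$. Covering $\mathcal X$ by such cubes gives $t\le Cr_t^{-d}/v_t$, that is, $r_t\le Ch_t$.

*Induction.* The same bound shows that $Q^*$ holds at most $C/v_t\le C(t+1)r_t^d$ enrolled subjects. It holds at least $cNr_t^d$ pool members. So it has an available subject if $t+1\le\delta_0N$, for a small constant $\delta_0$. Then (10) holds at time $t$ too. For $N=\infty$, availability is automatic.

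This proves $r_t\asymp h_t$ and the upper count bound for $t\le\delta_0N$. For larger $t$, use $r_t\le r_{\lfloor\delta_0N\rfloor}\le Ch_t$ and bound the counts by those of the pool. The lower count bound follows from Lemma A.1(1). ∎

### A.2 Proof of Theorem 4.3

Let $\mathcal M$ be the class of measures on $\mathbb R^d$ that give mass in $[c,C]$ to every cube of side $K$. It is vaguely precompact, and its limits lie in such a class with adjusted constants. Each nonzero periodic measure belongs to such a class.

By (8) and the Sobolev embedding, $E_\mu^\circ(u)\asymp\|u\|_{H^s}^2$ uniformly on $\mathcal M$. So $R_\mu$, $V_\mu$ and $G_\mu$ are defined for all $\mu\in\mathcal M$. We also put $T_\mu(x)=\int R_\mu(x,y)^2d\mu(y)$. The functions $V_\mu,G_\mu,T_\mu$ are uniformly bounded and uniformly Hölder, because $x\mapsto\delta_x$ is bounded and Hölder into $H^{-s}$.

**Bloch decomposition.** Let $\mu$ be periodic, and write $\langle f\rangle_\mu=L^{-d}\int_{[0,L)^d}f\,d\mu$. For periodic $H^s$ functions $u=\sum_\kappa u_\kappa e^{i\kappa\cdot x}$, with $\kappa\in(2\pi/L)\mathbb Z^d$, define
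$$E_\omega(u,\varphi)=\sum_\kappa\psi(\omega+\kappa)u_\kappa\bar\varphi_\kappa+\langle u\bar\varphi\rangle_\mu .$$
The Floquet transform (see Kuchment 2016) writes $E_\mu^\circ$ as the direct integral of these forms. For the measure term, this is Parseval's identity for the sequence $(u(x+Lj))_{j\in\mathbb Z^d}$ at each $x$. In particular,
$$E_\omega(u)\asymp\sum_\kappa(1+\psi(\omega+\kappa))|u_\kappa|^2,$$
with constants that depend only on the class $\mathcal M$.

Let $u^\omega$ solve $E_\omega(u^\omega,\varphi)=\bar\varphi_0$ for all $\varphi$. Put $\chi(\omega)=u_0^\omega=E_\omega(u^\omega)$, so that $0<\chi\le C/(1+\psi)$.

For $\hat f\in C_c^\infty$, both $\int R_\mu(x,y)f(y)\,dy$ and $\int\hat f(\omega)e^{i\omega\cdot x}u^\omega(x)\,d\omega$ are continuous solutions $U$ of $E^\circ_\mu(U,\cdot)=(f,\cdot)_{L^2}$. They therefore agree at every $x$. Fourier inversion and Plancherel's theorem give
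$$V_\mu(x)=\int u^\omega(x)\,d\omega,\qquad G_\mu(x)=\int|u^\omega(x)|^2d\omega. \tag{11}$$
Thus $\langle V_\mu\rangle=\int\chi$ and $\langle G_\mu\rangle\ge\int\chi^2$.

**Energy identities.** Put
$$\tilde u=u^\omega-\chi,\qquad A(\omega)=\sum_{\kappa\ne0}\psi(\omega+\kappa)|u_\kappa^\omega|^2,\qquad B(\omega)=\langle|\tilde u|^2\rangle_\mu.$$
Testing with $\varphi=1$ gives $(\psi+m)\chi+\langle\tilde u\rangle_\mu=1$, so $\langle\tilde u\rangle_\mu$ is real. Testing with $\varphi=\tilde u$ gives $A+B+\chi\langle\tilde u\rangle_\mu=0$. Together they yield
$$(\psi+m)\chi^2=\chi+A+B. \tag{12}$$
With $\chi_m=1/(\psi+m)$, they also yield
$$0\le\chi-\chi_m=-\chi_m\langle\tilde u\rangle_\mu\le\chi_m\sqrt{mB}.$$
Note that $m\int\chi_m^2=-mF'(m)=\beta F(m)$. Integrating and using Cauchy–Schwarz, we obtain
$$0\le\Delta\le\Big(\beta F(m)\int B\Big)^{1/2}. \tag{13}$$

**Virial identity.** Since $2s>1$, the function $\psi$ is $C^1$, and $E_\omega$ is a $C^1$ family of coercive forms. Differentiating the inverse gives
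$$\nabla\chi(\omega)=-\sum_\kappa\nabla\psi(\omega+\kappa)|u_\kappa^\omega|^2 .$$
We have $\omega\cdot\nabla\psi(\omega)=2s\psi(\omega)$. For the other terms, Young's inequality gives
$$|\omega\cdot\nabla\psi(\xi)|\le2s|\Lambda\omega||\Lambda\xi|^{2s-1}\le\psi(\omega)+(2s-1)\psi(\xi).$$

Evaluate $E_\omega(u^\omega,e^{i\kappa\cdot x}u^{\omega+\kappa})$ by the defining equation of each argument. This shows that $|u_\kappa^\omega|=|u_{-\kappa}^{\omega+\kappa}|$. A change of variables then gives
$$\int\psi(\omega)\sum_{\kappa\ne0}|u_\kappa^\omega|^2d\omega=\int A.$$
As $\psi\chi^2+A\le\chi$, it follows that $\omega\cdot\nabla\chi$ is integrable. Integration by parts, with a cutoff tending to one, yields
$$d\int\chi=-\int\omega\cdot\nabla\chi\ \ge\ 2s\int\psi\chi^2-2s\int A.$$

Equivalently, $\int\psi\chi^2-\int A\le(1-\beta)\int\chi$. Inserting this into the integral of (12) gives
$$m\int\chi^2\ge\beta\int\chi+\int B.$$
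Now (11) and (13) prove (5). ∎

### A.3 Proof of Theorem 4.1

We need two lemmas. The first bounds the harm that one group can do by taking subjects that the other needs.

**Lemma A.2.** *Let $\mu,\mu'\in\mathcal M$ have a common period, means $m,m'$ and defects $\Delta,\Delta'$. With $C$ independent of the period,*
$$\big|\langle G_\mu\rangle_{\mu'}-m'\langle G_\mu\rangle\big|\le C(\Delta+\Delta').$$

*Proof.* Put $\eta^\omega=u^\omega-\chi_m(\omega)$ and $W=\mu'-m'dx$. Primes denote the objects belonging to $\mu'$. We have $E_\omega(\eta)=\chi-\chi_m$, which integrates to $\Delta$. Since $\langle1\rangle_W=0$,
$$\langle|u^\omega|^2\rangle_W=2\chi_m\,\mathrm{Re}\langle\eta\rangle_W+\langle|\eta|^2\rangle_W .$$
The last term is $O(E_\omega(\eta))$ by the equivalence of the forms. For the first term, direct calculation gives
$$E'_\omega(\eta',\eta)=-\chi_{m'}\langle\bar\eta\rangle_W.$$
Since $\chi_m\le C\chi_{m'}$, that term is $O(E_\omega(\eta)+E'_\omega(\eta'))$. Integrate over $\omega$ and use (11). ∎

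The second lemma shows that variances and gains depend only on the nearby design. Call a group *$t$-regular* if it satisfies the conclusions of Proposition 4.2. For a group with precision measure $\mu$, put $T(x)=\int\mathrm{cov}(x,y)^2d\mu(y)$.

**Lemma A.3.** *Take a sequence, indexed by $j$, of $t$-regular groups with $t\to\infty$ and $t\le N$. Let $\xi_j$ tend to an interior point $x$ of $\mathcal X$. Let $\tilde\mu_j$ be $t^{-\beta}$ times the image of the precision measure under $y\mapsto(y-\xi_j)/h_t$. If $\tilde\mu_j\to\mu$ vaguely, then*
$$t^\beta V(\xi_j)\to V_\mu(0),\qquad t^\beta T(\xi_j)\to T_\mu(0),\qquad t^{1+\beta}\!\int\mathrm{cov}(\xi_j,y)^2d\mathbb P_N(y)\to p(x)G_\mu(0).$$
*For fixed $\delta>0$, the region $|y-\xi_j|>\delta$ contributes $o(1)$ to the last expression. Moreover, $V_\mu(0)$, $G_\mu(0)$ and $T_\mu(0)$ are vaguely continuous in $\mu\in\mathcal M$.*

*Proof.* Write $h=h_t$. The function $U_j(z)=t^\beta\mathrm{cov}(\xi_j,\xi_j+hz)$ represents evaluation at zero for the form
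$$E_j(U)=\int\psi_j|\hat U|^2d\omega+\int U^2d\tilde\mu_j,\qquad \psi_j(\omega)=h^{2s}/S(\omega/h).$$
Here $\psi_j\le C(1+\psi)$, and $\psi_j\to\psi$ locally uniformly away from zero. So $E_j(\varphi)\to E_\mu^\circ(\varphi)$ for $\varphi\in C_c^\infty$. The variational formula in (6) then gives $\liminf U_j(0)\ge V_\mu(0)$.

For the reverse bound, apply Lemma A.1 on the magnified domain $(\mathcal X-\xi_j)/h$. There the $U_j$ are uniformly bounded, uniformly Hölder and bounded in $L^2$. On all of $\mathbb R^d$, Cauchy–Schwarz gives $|U_j|\le Ct^{\beta/2}=Ch^{-\nu}$. Since $x$ is interior, $|U_j(z)|\le C_x(1+|z|)^\nu$.

Thus any subsequence has a further one that converges to some $U\in L^2$, both locally uniformly and as tempered distributions. The energies $E_j(U_j)=U_j(0)$ are bounded, so $\hat U_j\to\hat U$ weakly in $L^2$ on compact annuli. Lower semicontinuity gives $E_\mu^\circ(U)\le U(0)$. Hence
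$$U(0)\le2U(0)-E_\mu^\circ(U)\le V_\mu(0).$$

We conclude that $U_j(0)\to V_\mu(0)$. Consequently, for $\varphi\in C_c^\infty$,
$$E_j(U_j-\varphi)=U_j(0)-2\varphi(0)+E_j(\varphi)\to E_\mu^\circ\big(R_\mu(0,\cdot)-\varphi\big).$$
The right side can be made arbitrarily small by the choice of $\varphi$.

Let $\tilde P_j$ be $h^{-d}$ times the magnified pool distribution. By Assumption 3.2, $\tilde P_j\to p(x)\,dz$ vaguely. The form $E_j$ controls the squared norm of $L^2(\tilde\mu_j)$ by definition, and that of $L^2(\tilde P_j)$ by Lemma A.1(3). We may therefore replace $U_j$ by the compactly supported $\varphi$ in both integrals. This proves the remaining limits and the claim about $|y-\xi_j|>\delta$.

Continuity on $\mathcal M$ follows by the same argument, with $\psi_j=\psi$ and Lebesgue measure in place of $\tilde P_j$. In that case the $U_j$ are bounded in $H^s$. ∎

*Proof of the theorem.* Part (a) follows from (b) by extracting subsequences on which $n/N$ converges. For (b), it suffices to prove the limits along a further subsequence of any given subsequence.

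**Step 1: estimates in one cell.** Partition $\mathcal X$ into dyadic cells of small side $\ell$. Let $\varepsilon\ge\ell$ bound the relative oscillation of $p,\sigma_0^2,\sigma_1^2$ on every cell, with $\varepsilon\to0$ as $\ell\to0$. Constants do not depend on $\ell$ or on the cell. Terms $o(1)$ vanish as $t\to\infty$ with $\ell$ fixed, uniformly in $N\ge t$.

Fix a cell $Q$. Put $p_Q=\mathbb P(Q)/|Q|$, and let $\sigma_a,w_a,w$ without an argument denote values at the center of $Q$.

Restrict $t^{-\beta}\mu_t^a$ to $Q$, magnify it by $1/h_t$, and extend it periodically. Call the result $\lambda_a$. By Proposition 4.2, $\lambda_a\in\mathcal M$ for large $t$. Its mean is $m_a=\mu_t^a(Q)/(t|Q|)\asymp1$. Let $\Delta_a$ be its defect.

For fixed $\delta>0$, uniformly over $x\in Q$ at distance at least $\delta$ from $\partial Q$,
$$\begin{aligned}
t^\beta V_t^a(x)&=V_{\lambda_a}(x/h_t)+o(1),\\
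t^\beta T_t^a(x)&=T_{\lambda_a}(x/h_t)+o(1),\\
t^{1+\beta}\Gamma_t^a(x)&=p(x)\sigma_a^{-2}(x)\,G_{\lambda_a}(x/h_t)+o(1).
\end{aligned}\tag{14}$$
Indeed, the magnified design and $\lambda_a$ agree within distance $\delta/h_t$ of $x/h_t$. Along any sequence violating (14), their recentered versions would have a common subsequential vague limit. This contradicts Lemma A.3.

All terms in (14) are bounded on the whole cell, by Proposition 4.2 and (9). The boundary layer holds a fraction $O(\delta/\ell)$ of the cell's pool members. Since $\delta$ is arbitrary, we may sum (14) over any subset of these members, with error $o(1)$ times the cell's pool size.

By Assumption 3.2, the pool average over $Q$ of a bounded, uniformly Hölder function of $x/h_t$ equals its Lebesgue average up to $O(\varepsilon)+o(1)$. In particular, the local risk $f_a(t)=\mathbb P(Q)^{-1}\int_QV_t^a\,d\mathbb P_N$ satisfies
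$$t^\beta f_a(t)=F(m_a)+\Delta_a+O(\varepsilon)+o(1). \tag{15}$$

Next we average the gain over the available subjects of $Q$. We sum $G_{\lambda_a}(x/h_t)$ over the pool in $Q$ and subtract its sums over the two groups. By Lemma A.2, its average over group $b$ is
$$\langle G_{\lambda_a}\rangle_{\lambda_b}/m_b+O(\varepsilon)\le\langle G_{\lambda_a}\rangle+C(\Delta_0+\Delta_1+\varepsilon).$$
The groups make up a fraction at most $Ct/N$ of the pool in $Q$. Let $\alpha_t$ be the fraction still available, and let $\Gamma_t$ be the gain of the policy's actual choice. If $\alpha_t>0$, then for each $a$,
$$t^{1+\beta}\Gamma_t\ge\frac{p_Q}{\sigma_a^2}\langle G_{\lambda_a}\rangle-\frac C{\alpha_t}\Big[\frac tN(\Delta_0+\Delta_1)+\varepsilon+o(1)\Big]. \tag{16}$$
For $N=\infty$, averaging over all of $Q$ gives (16) with $\alpha_t=1$.

Finally, we relate gains to the local risk. When the policy adds $x$ to group $a$, the quantity $\mathbb P(Q)f_a$ drops by the part of (2) that comes from $y\in Q$. This drop is always $O(t^{-1-\beta})$. If $x$ is at least $\delta$ from all cell faces, Lemma A.3 shows that it equals $\mathbf 1\{x\in Q\}\Gamma_t+o(t^{-1-\beta})$.

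Only $O(\delta n/\ell)$ of the first $n$ subjects lie closer to a face. Hence, for fixed $0<\tau'<\tau\le1$,
$$\mathbb P(Q)\big[f_a(\lfloor\tau'n\rfloor)-f_a(\lfloor\tau n\rfloor)\big]=\sum_{\substack{\tau'n\le t<\tau n\\ \text{choice in }Q\times\{a\}}}\Gamma_t+o(n^{-\beta}). \tag{17}$$

**Step 2: passing to continuous time.** By Arzelà–Ascoli and a diagonal argument, we may assume that the limits
$$\bar q_a(\tau)=\lim\frac{\#\{\text{group }a\text{ subjects in }Q\text{ at time }\lfloor\tau n\rfloor\}}{n|Q|},\qquad \bar f_a(\tau)=\lim n^\beta f_a(\lfloor\tau n\rfloor)$$
exist locally uniformly on $(0,1]$, for all dyadic cells and both groups. They are monotone and locally Lipschitz, and $\bar q_a\asymp\tau$. With $\bar q=\bar q_0+\bar q_1$, the available fraction tends to $\alpha=1-\rho\bar q/p_Q$.

Define the relative defect $e_a$ and the ideal gain $g_a$ by
$$\bar f_a=(1+e_a)\,c_*(\sigma_a^2/\bar q_a)^\beta,\qquad g_a=\beta c_*p_Q\,\sigma_a^{2\beta}\,\bar q_a^{-1-\beta}.$$
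At $t=\lfloor\tau n\rfloor$ we have $m_a=\bar q_a/(\tau\sigma_a^2)+O(\varepsilon)+o(1)$. So (15) gives
$$\Delta_a=e_aF(m_a)+O(\varepsilon)+o(1),\qquad -C\varepsilon\le e_a\le C. \tag{18}$$

Apply Theorem 4.3 in (16), using $\beta<1$ and $\tau^{1+\beta}g_a\asymp1$. Locally uniformly on $\{\alpha>0\}$,
$$n^{1+\beta}\Gamma_{\lfloor\tau n\rfloor}\ge g_a\Big[1+e_a+e_a^2-\frac C\alpha(\tau e+\varepsilon)\Big]-o(1),\qquad e=|e_0|+|e_1|. \tag{19}$$

By (17), almost everywhere on $\{\alpha>0\}$, the quantity $-p_Q\bar f_a'$ is at least $\bar q_a'$ times the main term of (19). Differentiating the definition of $e_a$ gives
$$-p_Q\bar f_a'=(1+e_a)g_a\bar q_a'-g_a\bar q_ae_a'/\beta.$$
Therefore, almost everywhere on $\{\alpha>0\}$,
$$e_a'\le\beta\Big[-e_a^2+\frac C\alpha(\tau e+\varepsilon)\Big]\frac{\bar q_a'}{\bar q_a}. \tag{20}$$

**Step 3: the defect vanishes.** We treat three time ranges.

For $\tau\le\varepsilon$ we have $\alpha\ge1/2$, so $e_a'\le\beta(C_1\varepsilon-e_a^2)(\log\bar q_a)'$. Suppose $e_a(\tau_0)>\sqrt{2C_1\varepsilon}$ at some $\tau_0\le\varepsilon$. Going backward in time, $e_a$ stays above this level. Thus
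$$e_a(\tau)\ge\beta C_1\varepsilon\log\frac{\bar q_a(\tau_0)}{\bar q_a(\tau)}\to\infty\qquad\text{as }\tau\to0.$$
This contradicts (18). Hence $e\le C\sqrt\varepsilon$ on $(0,\varepsilon]$.

Now let $\tau\ge\varepsilon$ and $\alpha(\tau)\ge\alpha_1$, where $\alpha_1\in(0,1/2)$ is chosen below. Integrate (20), using $e_a\ge-C\varepsilon$ and $\bar q_a\asymp\tau$. We get
$$e(\tau)\le C\sqrt\varepsilon+\frac C{\alpha_1}\Big[\varepsilon\log\frac C\varepsilon+\int_\varepsilon^\tau e\,d\bar q\Big].$$
Gronwall's inequality gives $e(\tau)\le\sqrt\varepsilon\exp(C_2/\alpha_1)$. With $\alpha_1=4C_2/\log(1/\varepsilon)$, this bound is $\varepsilon^{1/4}$.

Finally, suppose $\alpha$ reaches $\alpha_1$ at a time $\tau_1$. After that time, $\bar q_a$ can grow by at most
$$\alpha_1p_Q/\rho\le2\alpha_1\bar q(\tau_1)\le C\alpha_1\bar q_a(\tau_1).$$
Since $\bar f_a$ is nonincreasing, $1+e_a$ grows by a factor of at most $1+C\alpha_1$.

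Put $\eta=C/\sqrt{\log(1/\varepsilon)}$, which tends to zero with $\ell$. We have shown that, in every cell,
$$|e_a(\tau)|\le\eta^2\quad\text{for all }\tau\in(0,1],\qquad\text{and}\qquad\varepsilon\le\eta^2. \tag{21}$$

**Step 4: the allocation between cells.** Superscripts now indicate the cell. Take cells $Q,Q'$, groups $a,b$, and a time $\tau$ with $\alpha^{Q'}(\tau)\ge\eta$. Choose $\tau'<\tau$ with $\bar q_a^Q(\tau')=(1-\eta)\bar q_a^Q(\tau)$.

Both $\alpha^{Q'}$ and $g_b^{Q'}$ are nonincreasing. By (19) and (21), all rescaled gains on $[\tau',\tau]$ are at least $(1-C\eta)g_b^{Q'}(\tau)-o(1)$. So (17) gives
$$p_Q\big[\bar f_a^Q(\tau')-\bar f_a^Q(\tau)\big]\ge(1-C\eta)\,\eta\,\bar q_a^Q(\tau)\,g_b^{Q'}(\tau).$$
By (21), the left side is at most
$$\beta^{-1}\bar q_a^Q(\tau)g_a^Q(\tau)\big[(1+\eta^2)(1-\eta)^{-\beta}-(1-\eta^2)\big]\le(1+C\eta)\,\eta\,\bar q_a^Q(\tau)\,g_a^Q(\tau).$$
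Hence
$$g_a^Q(\tau)\ge(1-C\eta)\,g_b^{Q'}(\tau)\qquad\text{whenever }\alpha^{Q'}(\tau)\ge\eta. \tag{22}$$

First take $Q'=Q$. Use $\tau=1$, or the time at which $\alpha^Q=\eta$ if that comes earlier. As in Step 3, each $\bar q_a^Q$ changes afterwards by a factor $1+O(\eta)$. So at time 1,
$$\bar q_a^Q=(1+O(\eta))\,\bar q^Q\,w_a/w.$$

Put $\theta_Q=\bar q^Q(1)/(w\,p_Q^{1/(1+\beta)})$ and $\theta_\ell=\max_Q\theta_Q\asymp1$. Then $g_a^Q(1)=(1+O(\eta))\beta c_*\theta_Q^{-1-\beta}$. There are two cases.

- If $\alpha^Q(1)\ge\eta$, then (22) gives $\theta_Q\ge(1-C\eta)\theta_\ell$.
- If $\alpha^Q(1)<\eta$, then $\bar q^Q(1)\ge(1-\eta)p_Q/\rho$.

In every cell $\theta_Q\le\theta_\ell$ and $\bar q^Q\le p_Q/\rho$. Therefore
$$\bar q_a^Q(1)=(1+O(\eta))\frac{w_a}w\min\Big\{\frac{p_Q}\rho,\ \theta_\ell\,w\,p_Q^{1/(1+\beta)}\Big\}.$$

Let $\ell\to0$ along a sequence on which $\theta_\ell$ converges. These step functions have total mass one, so they converge uniformly to $q_a^*$. This proves the weak convergence of the design. For every $\ell$ we also have
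$$\lim n^\beta J_n=\sum_Q\sum_a\mathbb P(Q)\,\bar f_a^Q(1).$$
By (21), the right side tends to $\mathcal J(q_0^*,q_1^*)$ as $\ell\to0$.

**Step 5: no design does better.** Consider arbitrary designs with $n$ subjects. Pass to a subsequence on which the group $a$ count in each cell, divided by $n|Q|$, tends to some $q_a^Q$. Then $\sum_{Q,a}|Q|q_a^Q=1$ and $\rho(q_0^Q+q_1^Q)\le p_Q$.

For $\varphi\in C_c^\infty$, insert $u=n^{-\beta}\varphi((\cdot-x)/h_n)$ into (6). This gives
$$n^\beta V_n^a(x)\ge2\varphi(0)-\|\varphi\|_\psi^2-n^{-\beta}\int\varphi\Big(\frac{y-x}{h_n}\Big)^2d\mu_n^a(y)-o(1).$$
Integrate against $\mathbb P_N$ over the points of $Q$ at distance at least $\delta$ from $\partial Q$. For large $n$, only $y\in Q$ contribute. Use Fubini's theorem and Assumption 3.2, and then let $\delta\to0$. We obtain
$$\liminf n^\beta\!\int_QV_n^a\,d\mathbb P_N\ge\mathbb P(Q)\Big[2\varphi(0)-\|\varphi\|_\psi^2-(1+C\varepsilon)\frac{q_a^Q}{\sigma_a^2}\|\varphi\|_{L^2}^2\Big].$$

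The supremum of the bracket over $\varphi$ is $F((1+C\varepsilon)q_a^Q/\sigma_a^2)$, where $F(0)=\infty$. The pair $q_a(x)=q_a^Qp(x)/p_Q$, for $x\in Q$, is feasible. Summing over cells and letting $\ell\to0$ shows that $\liminf n^\beta J_n^*$ is at least the infimum of $\mathcal J$ over feasible pairs.

It remains to check that $q^*$ attains this infimum. The function
$$g^*(x)=\beta c_*p(x)\sigma_a(x)^{2\beta}q_a^*(x)^{-1-\beta}$$
is the same for both groups. It is at least $g_{\min}=\beta c_*\theta^{-1-\beta}$, with equality where $\rho(q_0^*+q_1^*)<p$. By convexity, every feasible pair satisfies
$$\mathcal J(q_0,q_1)-\mathcal J(q_0^*,q_1^*)\ge\int(g^*-g_{\min})(q_0^*+q_1^*-q_0-q_1)\ge0.$$
Since $J_n^*\le J_n$, the proof is complete. ∎

### A.4 Proof of Theorem 4.4

By Theorem 4.1(b), $\mathbb P_n^a\to\mathbb P_\infty^a$ weakly. The kernel is bounded and continuous, so the MMD converges.

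The squared MMD is the integral of $S$ times the squared modulus of the difference of the characteristic functions. As $S>0$, it vanishes only for equal distributions. Finally, $\mathbb P_\infty^1=\mathbb P_\infty^0$ if and only if $q_1^*/q_0^*=(\sigma_1/\sigma_0)^{2\beta/(1+\beta)}$ is constant. ∎

### A.5 Proof of Theorem 4.6

We first show that a small defect determines how the posterior variance splits.

**Lemma A.4.** *For periodic $\mu\in\mathcal M$ with mean $m$ and defect $\Delta$,*
$$\big\langle|V_\mu-F(m)|+|T_\mu-\beta F(m)|\big\rangle\le C\sqrt\Delta.$$

*Proof.* Let $R_m$ be the kernel for the measure $m\,dx$. For that measure, $V=F(m)$ and $T=\beta F(m)$. We have
$$E_\mu^\circ\big(R_\mu(x,\cdot)-R_m(x,\cdot)\big)=V_\mu(x)-2F(m)+E_\mu^\circ(R_m(x,\cdot)).$$
Since $R_m$ is translation invariant, the last term averages to $F(m)$. Hence
$$\big\langle\|R_\mu(x,\cdot)-R_m(x,\cdot)\|_{H^s}^2\big\rangle\le C\Delta.$$
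Both $V_\mu(x)=R_\mu(x,x)$ and $T_\mu(x)=R_\mu(x,x)-\|R_\mu(x,\cdot)\|_\psi^2$ are Lipschitz functions of $R_\mu(x,\cdot)$ on bounded sets of $H^s$. The claim follows by Cauchy–Schwarz. ∎

*Proof of the theorem.* Condition on the design. The posterior mean of group $a$ is $\sum_i\mathrm{cov}_n^a(x,x_i)\,y_i/\sigma_a^2(x_i)$, where the $y_i$ are its observed outcomes. Under the null hypothesis it is Gaussian, with variance $T_n^a(x)$ and mean $f(x)-b_a(x)$. Here $b_a(x)=(f,\mathrm{cov}_n^a(x,\cdot))_k$.

The function $b_a$ represents $(f,\cdot)_k$ for the form $E_{\mu_n^a}$, so $E_{\mu_n^a}(b_a)\le\|f\|_k^2$. Lemma A.1(3) gives
$$\int b_a^2\,d\mathbb P_N\le C\|f\|_k^2/n=o(n^{-\beta}).$$

Work along a subsequence as in Appendix A.3. By (18) and (21), $\Delta_a\le C\eta^2+o(1)$ at time $n$ in every cell. Lemma A.4 and (14) then give
$$\sum_Q\int_Q\Big(|n^\beta V_n^a-F(m_a^Q)|+|n^\beta T_n^a-\beta F(m_a^Q)|\Big)d\mathbb P_N\le C\eta+o(1).$$
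Here $F(m_a^Q)\asymp1$, and $\eta$ can be taken arbitrarily small.

The two groups have independent noise. So $Z_n(x)$ is Gaussian, and its mean and variance tend to $0$ and $\beta$ in $\mathbb P_N$-measure. The rejection probability is bounded and continuous at these values, which gives the result. ∎

### A.6 Proof of Proposition 5.1

Take a grid of mesh about $h_n/\log n$. Chernoff's bound also holds for sampling without replacement. With probability tending to one, it shows that in each grid cell $Q$ the count of each group is within $o(n\mathbb P_N(Q)+n|Q|)$ of $n\mathbb P_N(Q)/2$, uniformly over cells.

On this event, Assumption 3.2 shows that each group has $(1+o(1))\,n\mathbb P(Q)/2$ members in every cube $Q\subset\mathcal X$ of side at least $\delta h_n$, for any fixed $\delta$. By (6) and (8), both groups are then $n$-regular. Near an interior point $x$, their magnified precision measures converge vaguely to the constant density $p(x)/(2\sigma_a^2(x))$.

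Lemma A.3 now gives $n^\beta V_n^a\to c_*(2\sigma_a^2/p)^\beta$ uniformly on interior compact sets. Since $n^\beta V_n^a$ is bounded on $\mathcal X$, integrating against $\mathbb P_N$ proves the claim. ∎
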